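\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{innerass}{Assumption}
\newtheorem{innerlem}{Lemma}
\newtheorem{innerprop}{Proposition}
\newenvironment{assumptionp}[1]{\renewcommand\theinnerass{#1}\innerass}{\endinnerass}
\newenvironment{lemmap}[1]{\renewcommand\theinnerlem{#1}\innerlem}{\endinnerlem}
\newenvironment{propositionp}[1]{\renewcommand\theinnerprop{#1}\innerprop}{\endinnerprop}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\convd}{\xrightarrow{\mathrm{d}}}
\newcommand{\convp}{\xrightarrow{\mathrm{p}}}
\newcommand{\TLR}{\mathrm{TLR}}
\newcommand{\SLR}{\mathrm{SLR}}
\newcommand{\RTLR}{\mathrm{RTLR}}
\newcommand{\SZ}{\Sigma_{ZZ}}
\newcommand{\hSZ}{\hat\Sigma_{ZZ}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Validity of the\\ TSLS Likelihood Ratio Test}
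\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\citet{vestre} proposes a likelihood ratio test for the two-stage least squares
estimand that allows for weak instruments and heterogeneous treatment effects.
We give a short proof of its limiting distribution and of the uniform validity
of its two-step version, for the raw, signed-root and recentered statistics.
In sum-and-difference coordinates the null hypothesis is a cone, and the signed
distance to it is a difference of two norms. One continuity lemma then gives the
weak-instrument limit, the strong-instrument limit and uniformity. The original
strong-instrument argument tacitly requires the error in the estimated instrument
Gram matrix to be negligible. We state this condition and show that the result
is false without it.
\end{abstract}

\section{Introduction}

We are concerned with testing
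\[
\mathcal H_0:\beta=\beta_0\qquad\text{vs.}\qquad\mathcal H_1:\beta\neq\beta_0,
\qquad\qquad
\beta\equiv\frac{\gamma'\SZ\delta}{\gamma'\SZ\gamma}.
\]
Here $\beta$ is the two-stage least squares (TSLS) estimand, built from the
reduced form $\delta$, the first stage $\gamma$ and the Gram matrix $\SZ$ of the
instruments. \citet{vestre} tests $\mathcal H_0$ with the TSLS likelihood ratio
(TLR) statistic. The main result of that paper has two parts. Its Proposition LD
gives the null limit of the statistic, which under weak instruments depends on
an endogeneity parameter $\varrho$ and a strength parameter $\xi$. Its
Proposition TS says that maximizing the critical value over a confidence
interval for $\xi$ controls size uniformly.

The original proof diagonalizes the constraint, shows that the eigenvalues merge
into two clusters, solves a trust region problem, and passes to the limit in an
implicitly defined Lagrange multiplier. Wilks' theorem handles strong
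instruments, and a further expansion joins the two regimes.

We replace these steps with one observation. The null says that
$\SZ^{1/2}(\delta-\beta_0\gamma)$ and $\SZ^{1/2}\gamma$ are orthogonal, and two
vectors are orthogonal exactly when their sum and difference have equal length.
In terms of the standardized sum $u_+$ and difference $u_-$, the null set is
therefore a cone $a_+|u_+|=a_-|u_-|$ with $a_+^2+a_-^2=1$. The signed distance
to this cone is
\[
a_+|u_+|-a_-|u_-|.
\]
Evaluated at a normal vector, this is the weak-instrument limit. Far from its
vertex the cone is nearly a hyperplane, which gives the strong-instrument limit.
The cones and their limits form a compact family, which gives uniformity.

The argument also repairs two points in the original. First, uniformity is
derived there from joint continuity of the limit law in $(\varrho,\xi)$ on
$[-1,1]\times[0,\infty]$. This fails at the corners $(\pm1,\infty)$, where an
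edge with law $\chi^2_1$ meets an edge with law $\chi^2_d$, for $d$ instruments.
Continuity holds once $\xi$ is replaced by $(1-\varrho^2)\xi$. Second, with
strong instruments it is not enough that $\SZ$ be estimated consistently. We
state the condition that is needed and give a counterexample in its absence.

\paragraph*{Literature.}
The statistics, their limit laws and the two-step test are due to
\citet{vestre}, as is the Kronecker form in Lemma~\ref{lem:kf}. We know of no
other proof of these results, and we use no lemma of that paper. The two-step
principle is that of \citet{berger}; see also \citet{mccloskey}. \citet{ding}
construct different, score-based tests of the same hypothesis under general
heteroskedasticity. They also write the null as an orthogonality condition, and
their measure of signal strength is of the same order as our $\lambda$.

The individual devices we use are known. Reading a likelihood ratio as a distance
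to a cone goes back to \citet{chernoff}; see \citet{drton} for singular
hypotheses and \citet{mikusheva} for weak identification. The sum-and-difference
transformation is that of \citet{pitman} and \citet{morgan}. \citet{bauschke}
compute the projection onto pairs of orthogonal vectors, which is the case
$\varrho=0$ of Lemma~\ref{lem:cd}. Lemma~\ref{lem:ct} adapts a standard argument
on set convergence \citep[Ch.~4]{rockafellar}, and size is computed along
subsequences as in \citet{acg}. That heterogeneity adds terms to the TSLS
variance is known from \citet{lee}.

\paragraph*{Roadmap.}
Section~\ref{sec:setup} introduces the model and the cone.
Section~\ref{sec:gram} discusses the Gram matrix. Section~\ref{sec:results}
states the main results, and Section~\ref{sec:conclusion} concludes. All proofs
are in Appendix~\ref{app:proofs}.

\section{Set-up and Notation}\label{sec:setup}

\paragraph*{Fundamentals.}
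The data $(Y_i,D_i,Z_i)$, $i\le n$, are i.i.d.\ with mean zero, and there are
$d\ge2$ instruments. The model and its linear projections on $Z_i$ are
\[
Y_i=\beta_iD_i+U_i,\qquad D_i=D_i(Z_i),\qquad
Y_i=\delta_n'Z_i+W_i,\qquad D_i=\gamma_n'Z_i+V_i .
\]
Write $\tau_n\equiv(\delta_n',\gamma_n')'$ and $R_i\equiv(W_i,V_i)'$, and let
\[
\SZ\equiv\E[Z_iZ_i'],\qquad \Omega\equiv\E[R_iR_i'],\qquad
\Sigma\equiv\E\bigl[R_iR_i'\otimes\SZ^{-1}Z_iZ_i'\SZ^{-1}\bigr].
\]
These matrices may depend on $n$. Let $\sigma_0$ and $\sigma_V$ be the standard
deviations of $W_i-\beta_0V_i$ and $V_i$. The nuisance parameters are
\[
\varrho_n\equiv\operatorname{corr}(W_i-\beta_0V_i,V_i),\qquad
\xi_n\equiv n\,\tau_n'\Sigma^{-1}\tau_n,
\]
and we have $\sigma_0^2\sigma_V^2(1-\varrho_n^2)=\det\Omega$. We measure strength by
\[
\lambda_n\equiv\lambda(\varrho_n,\xi_n),\qquad
\lambda(\varrho,\xi)\equiv\tfrac12\sqrt{(1-\varrho^2)\,\xi}.
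\]

Let $\mathcal P_n$ be a set of pairs $(P,\beta_0)$, each a distribution and a
value for which $\mathcal H_0$ is true. A \emph{sequence} picks one element of
$\mathcal P_n$ for each $n$ in an infinite set. It is \emph{weak} if $\lambda_n$
is bounded and \emph{strong} if $\lambda_n\to\infty$. The substantive assumptions
are those of \citet{vestre}, with $z,z'$ ranging over the support of $Z_i$.

\begin{assumptionp}{IVR}[Relevance]\label{ass:ivr}
$\gamma_n\neq0$.
\end{assumptionp}

\begin{assumptionp}{IVX}[Exogeneity]\label{ass:ivx}
$Z_i$ is independent of $(\beta_i,U_i,\{D_i(z)\}_z)$.
\end{assumptionp}

\begin{assumptionp}{IVW}[Weakness]\label{ass:ivw}
Along weak sequences, $\sup_{z,z'}\E[(D_i(z)-D_i(z'))^2]\to0$.
\end{assumptionp}

\noindent
For a binary treatment the last expectation equals $\P[D_i(z)\ne D_i(z')]$.

\paragraph*{Observed moments.}
Let $\hat\tau$ be the OLS estimator of $\tau_n$. Let $\hat\Sigma\succ0$,
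$\hSZ\succ0$ and $\hat\varrho\in[-1,1]$ estimate $\Sigma$, $\SZ$ and $\varrho_n$.
Throughout, $|\cdot|$ is the Euclidean norm and $G=(G_+,G_-)$ is standard normal
in $\R^d\times\R^d$. The original takes nonsingularity, finite moments (see its
Appendix A.2), asymptotic normality and consistency as given. A uniform
conclusion requires them in uniform form.

\begin{assumptionp}{REG}[Regularity]\label{ass:reg}
Uniformly over $n$ and $\mathcal P_n$, the eigenvalues of $\SZ$, $\Omega$ and
$\Sigma$ are bounded away from $0$ and $\infty$, and $\E|Z_i|^4$ and
$\sup_z\E[(1+\beta_i^4)D_i(z)^2]$ are bounded. Along every sequence,
\begin{gather*}
\Sigma^{-1/2}\sqrt n(\hat\tau-\tau_n)\convd G,\qquad
\hat\Sigma-\Sigma\convp0,\qquad \hSZ-\SZ\convp0,\\
\hat\varrho-\varrho_n\convp0,\qquad (1-\hat\varrho^2)/(1-\varrho_n^2)\convp1 .
\end{gather*}
\end{assumptionp}

\noindent
If $\beta_0$ is fixed, then $\varrho_n$ stays away from $\pm1$. The last
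condition is then redundant, and the weak sequences are those with
$\sqrt n\,\tau_n$ bounded, as in the original. We let $\beta_0$ vary in order to
cover $\varrho_n\to\pm1$ too. By the formula for $\det\Omega$, both conditions on
$\hat\varrho$ hold if it is computed from a consistent estimator of $\Omega$.

We omit the original's scaling by $d$, which affects no test. The statistics are
\begin{align*}
\TLR&\equiv\min\bigl\{n(\hat\tau-\tau)'\hat\Sigma^{-1}(\hat\tau-\tau):
   \tau=(\delta',\gamma')',\ \gamma'\hSZ(\delta-\beta_0\gamma)=0\bigr\},\\
\SLR&\equiv\sign\bigl(\hat\gamma'\hSZ(\hat\delta-\beta_0\hat\gamma)\bigr)\sqrt{\TLR},\\
\RTLR&\equiv(\SLR-\hat m)^2,\qquad\qquad
\hat S\equiv n\,\hat\tau'\hat\Sigma^{-1}\hat\tau .
\end{align*}
Here $\hat m$ is the bootstrap mean of $\SLR$: we hold $\hat\Sigma$ and $\hSZ$
fixed and redraw $\hat\tau$ from $N(\tau^*,\hat\Sigma/n)$, where $\tau^*$ attains
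the minimum.

Assumptions \ref{ass:ivx} and \ref{ass:ivw} enter only through the next lemma.

\begin{lemmap}{KF}[Kronecker Form]\label{lem:kf}
Under Assumptions \ref{ass:ivx}, \ref{ass:ivw} and \ref{ass:reg},
$\Sigma-\Omega\otimes\SZ^{-1}\to0$ along weak sequences.
\end{lemmap}
\begin{proof}In Appendix~\ref{pf:kf}.\end{proof}

\paragraph*{Cone representation.}
For $\tau=(\delta',\gamma')'$ put
\[
\ell_\pm(\tau)\equiv\frac{\sqrt n}{2}\,\hSZ^{1/2}
\Bigl(\frac{\delta-\beta_0\gamma}{\sigma_0}\pm\frac{\gamma}{\sigma_V}\Bigr).
\]
Expanding the squares gives
\begin{equation}\label{eq:polar}
|\ell_+(\tau)|^2-|\ell_-(\tau)|^2
=\frac{n\,\gamma'\hSZ(\delta-\beta_0\gamma)}{\sigma_0\sigma_V},
\end{equation}
so the constraint in $\TLR$ reads $|\ell_+(\tau)|=|\ell_-(\tau)|$. Accordingly,
we call $g:\R^d\times\R^d\to\R$ a \emph{cone function} if, for some
$p_\pm\in\R^d$ and $|\varrho|<1$,
\[
g(x)=|p_++a_+x_+|-|p_-+a_-x_-|,\qquad a_\pm\equiv\sqrt{(1\pm\varrho)/2}.
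\]
In the coordinates $u_\pm\equiv x_\pm+p_\pm/a_\pm$, its zeros are those of the
form $a_+^2|u_+|^2-a_-^2|u_-|^2$. Thus $\varrho=a_+^2-a_-^2$ is the signed
eigenvalue share by which \citet{vestre} defines it.

\begin{lemmap}{CD}[Cone Distance]\label{lem:cd}
A cone function $g$ is $1$-Lipschitz, and $|g(x)|$ is the distance from $x$ to
$\{g=0\}$. If $u_+$ and $u_-$ are nonzero, the nearest zero is unique. It is
obtained by rescaling $u_\pm$ to length $a_\mp L$, where
$L\equiv a_-|u_+|+a_+|u_-|$.
\end{lemmap}
\begin{proof}In Appendix~\ref{pf:cd}.\end{proof}

\section{On the Estimated Gram Matrix}\label{sec:gram}

Because the constraint uses $\hSZ$, the true $\tau_n$ need not satisfy it. Along
weak sequences the discrepancy vanishes automatically. Along strong sequences
this has to be assumed.

\begin{assumptionp}{GM}[Gram Matrix]\label{ass:gm}
Along strong sequences,
\[
r_n\equiv\sqrt n\,\gamma_n'\hSZ(\delta_n-\beta_0\gamma_n)/|\tau_n|\convp0 .
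\]
\end{assumptionp}

\noindent
We have $r_n=0$ if $\SZ$ is known or if treatment effects are constant. With the
sample Gram matrix, $r_n=O_P(|\gamma_n|)$, so the assumption also holds whenever
$\gamma_n\to0$, however slowly. The original proof applies Wilks' theorem to the
estimated constraint as though $\tau_n$ satisfied it, which amounts to taking
$r_n=0$. Without some such condition the $\chi^2_1$ limit is false.

\begin{lemmap}{GE}[Gram Error]\label{lem:ge}
Let $d=2$, let $Z_{i1},Z_{i2},\beta_i,U_i$ be independent and uniform on
$\{-1,1\}$, and let $D_i(z)=z_1+\beta_iz_2$. Then $\mathcal H_0$ holds with
$\beta_0=0$, and the usual estimators satisfy the assumptions of
Section~\ref{sec:setup}. Yet if $\hSZ$ is the sample Gram matrix,
$\TLR\convd\frac65\chi^2_1$.
\end{lemmap}
\begin{proof}In Appendix~\ref{pf:ge}. The main results do not use this lemma.\end{proof}

\section{Valid Inference from the Distance to a Cone}\label{sec:results}

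\paragraph*{The statistics as distances.}
For $\Psi\succ0$ let $|v|_\Psi\equiv|\Psi^{-1/2}v|$. Given a continuous $g$ that
has a zero, let $\pi$ be a zero nearest to $x$ in this norm, and define
\[
s(g,\Psi,x)\equiv\sign(g(x))\,|x-\pi|_\Psi,\qquad
t(g,\Psi,x)\equiv s(g,\Psi,x)-\E\,s(g,\Psi,\pi+\Psi^{1/2}G^b).
\]
The expectation is over an independent copy $G^b$ of $G$. After an affine change
of coordinates, $\SLR$ and $\SLR-\hat m$ are exactly $s$ and $t$ for a cone
function. All our limits come from the following fact.

\begin{lemmap}{CT}[Continuity]\label{lem:ct}
Let cone functions $g_n$ converge pointwise to a real-valued $g$, and let
$\Psi_n\to\Psi\succ0$ and $x_n\to x$. Then $s(g_n,\Psi_n,x_n)\to s(g,\Psi,x)$.
The same holds for $t$ if $g$ has a unique zero nearest to $x$ in $|\cdot|_\Psi$.
\end{lemmap}
\begin{proof}In Appendix~\ref{pf:ct}.\end{proof}

\paragraph*{The limit experiment.}
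Fix a unit vector $e\in\R^d$. For $(\varrho,\lambda)$ in the compact set
$K\equiv[-1,1]\times[0,\infty]$ define
\[
g_{\varrho,\lambda}(x)\equiv
\begin{cases}
|\lambda e+a_+x_+|-|\lambda e+a_-x_-|,&\lambda<\infty,\\
e'(a_+x_+-a_-x_-),&\lambda=\infty.
\end{cases}
\]
For each $x$ this is continuous on $K$, because for $p\ne0$
\begin{equation}\label{eq:norm}
0\le|p+w|-|p|-\frac{p'w}{|p|}\le\frac{|w|^2}{2|p|}.
\end{equation}
(The two bounds restate $p'(p+w)\le|p|\,|p+w|\le\frac12(|p|^2+|p+w|^2)$.)
Let $s_{\varrho,\lambda}$ and $t_{\varrho,\lambda}$ be the values of $s$ and $t$
at $(g_{\varrho,\lambda},I,G)$.

\begin{lemmap}{LE}[Limit Experiment]\label{lem:le}
Let $(\varrho,\lambda)\in K$.
\begin{enumerate}
\item Almost surely, $g_{\varrho,\lambda}$ has a unique zero nearest to $G$, and
$s_{\varrho,\lambda}=g_{\varrho,\lambda}(G)$. Neither $s_{\varrho,\lambda}$ nor
$t_{\varrho,\lambda}$ has an atom.
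\item At $(g_{\varrho,\infty},\Psi,\Psi^{1/2}G)$, for any $\Psi\succ0$, the
nearest zero is unique and $s=t\sim N(0,1)$.
\item If $(\varrho',\lambda')\to(\varrho,\lambda)$ with $|\varrho'|<1$ and
$\lambda'<\infty$, then
$(s_{\varrho',\lambda'},t_{\varrho',\lambda'})\to
(s_{\varrho,\lambda},t_{\varrho,\lambda})$ almost surely.
\end{enumerate}
\end{lemmap}
\begin{proof}In Appendix~\ref{pf:le}.\end{proof}

The first half of the main result now covers every degree of instrument strength
in one statement.

\begin{propositionp}{LD}[Limiting Distribution]\label{prop:ld}
Let Assumptions \ref{ass:ivr}, \ref{ass:ivx}, \ref{ass:ivw}, \ref{ass:reg} and
\ref{ass:gm} hold. Along any sequence with
$(\varrho_n,\lambda_n)\to(\varrho,\lambda)\in K$,
\[
(\TLR,\ \SLR,\ \RTLR)\convd
(s_{\varrho,\lambda}^2,\ s_{\varrho,\lambda},\ t_{\varrho,\lambda}^2).
\]
In particular:
\begin{enumerate}
\item Along strong sequences, including those with $\tau_n$ and $\beta_0$ fixed,
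$\TLR\convd\chi^2_1$.
\item If $\varrho_n\to\varrho\in(-1,1)$ and $\xi_n\to\xi<\infty$, then
\[
(\TLR,\ \hat S)\convd
\Bigl(\tfrac12\bigl(\sqrt{(1+\varrho)S_+}-\sqrt{(1-\varrho)S_-}\bigr)^2,\ S_++S_-\Bigr),
\]
where $S_\pm\sim\chi^2_d\bigl((1\mp\varrho)\xi/2\bigr)$ are independent.
\end{enumerate}
\end{propositionp}
\begin{proof}In Appendix~\ref{pf:ld}.\end{proof}

\paragraph*{Two-step inference.}
Split the level $\alpha<1$ as $\alpha_1+\alpha_2$, with both parts positive. Let
$F_\xi$ be the distribution function of $\chi^2_{2d}(\xi)$. Inverting $\hat S$,
with any fixed lower tail probability $\alpha_0\in[0,\alpha_1]$, gives the interval
\[
\hat\Xi\equiv\{\xi\ge0:\alpha_0\le F_\xi(\hat S)\le\alpha_0+1-\alpha_1\}.
\]

\begin{propositionp}{TS}[Two-step Inference]\label{prop:ts}
Let $\hat T$ be $\TLR$, $\SLR$ or $\RTLR$, and let $T_{\varrho,\lambda}$ be its
limit in Proposition~\ref{prop:ld}. Let $c(\varrho,\xi)$ be the $1-\alpha_2$
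quantile of $T_{\varrho,\lambda(\varrho,\xi)}$. Under the assumptions of that
proposition,
\[
\limsup_{n\to\infty}\ \sup_{\mathcal P_n}\
\P\Bigl[\hat T>\sup_{\xi\in\hat\Xi}c(\hat\varrho,\xi)\Bigr]\le\alpha .
\]
This holds whatever decision is taken when $\hat\Xi$ is empty.
\end{propositionp}
\begin{proof}In Appendix~\ref{pf:ts}.\end{proof}

\noindent
The proof does not claim that $\hat\Xi$ covers $\xi_n$ when $\xi_n\to\infty$,
since consistency of $\hat\Sigma$ does not imply this. It is enough that
$\hat\Xi$ contain a point whose ratio to $\xi_n$ tends to one.

Assumption~\ref{ass:gm} cannot be dropped here either. In the example of
Lemma~\ref{lem:ge}, with $\alpha_0<\alpha_1$, the lower end of $\hat\Xi$
diverges. By Lemma~\ref{lem:le} the critical value of $\TLR$ then tends to the
$\chi^2_1$ quantile. For $\alpha=0.05$ and $\alpha_1=10^{-5}$, the limiting
rejection probability is about $0.074$.

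\section{Conclusion}\label{sec:conclusion}

The TLR statistic is a squared distance to a cone that can be written down
directly. Its weak- and strong-instrument limits, and the uniform validity of
the three two-step tests, follow from the continuity of that distance. The
trust region solution remains useful for computing the statistic, but the
distribution theory does not need it.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:kf}}\label{pf:kf}
\begin{proof}
Fix an instrument value $z_0$. The vector
$R_i^0\equiv(\beta_iD_i(z_0)+U_i,\ D_i(z_0))'$ is independent of $Z_i$. Put
$A_i(z)\equiv D_i(z)-D_i(z_0)$ and
$\Delta_i\equiv(Y_i,D_i)'-R_i^0=(\beta_i,1)'A_i(Z_i)$. By
Assumption~\ref{ass:ivx} and Cauchy--Schwarz,
\[
\E\bigl[|\Delta_i|^2\mid Z_i=z\bigr]\le
\E\bigl[(1+\beta_i^2)^2A_i(z)^2\bigr]^{1/2}\,\E\bigl[A_i(z)^2\bigr]^{1/2},
\]
which tends to zero uniformly in $z$ by Assumptions \ref{ass:reg} and
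\ref{ass:ivw}. Since $\E[R_i^0\otimes Z_i]=0$, we get
$\tau_n=\E[\Delta_i\otimes\SZ^{-1}Z_i]\to0$. Hence
$R_i-R_i^0=\Delta_i-(\delta_n'Z_i,\gamma_n'Z_i)'$ satisfies
$\E[|R_i-R_i^0|^2(1+|Z_i|^2)]\to0$. As $R_i$ and $R_i\otimes Z_i$ are bounded in
$L^2$, replacing $R_i$ by $R_i^0$ changes $\Omega$ and $\Sigma$ by $o(1)$. After
this replacement the factorization is exact, by independence.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cd}}\label{pf:cd}
\begin{proof}
We have $g=a_+|u_+|-a_-|u_-|$, which is $1$-Lipschitz by Cauchy--Schwarz. The
pair $(g,L)$ is a rotation of $(|u_+|,|u_-|)$. The zeros of $g$ are the points
$(a_-lf_+,\,a_+lf_-)$ with $l\ge0$ and $|f_\pm|=1$. The squared distance from $u$
to such a point is
\[
|u|^2+l^2-2l\,(a_-f_+'u_++a_+f_-'u_-)\ \ge\ |u|^2+l^2-2lL\ \ge\ |u|^2-L^2=g^2 .
\]
Equality holds if $l=L$ and $u_\pm=|u_\pm|f_\pm$. If $u_+$ and $u_-$ are nonzero,
it holds only then.
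\end{proof}

\subsection{Proof of Lemma~\ref{lem:ct}}\label{pf:ct}
\begin{proof}
The $g_n$ are $1$-Lipschitz, so $g_n(y_n)\to g(y)$ whenever $y_n\to y$. Let
$\pi_n$ be any zero of $g_n$ nearest to $x_n$ in $|\cdot|_{\Psi_n}$. Since
$g_n(x_n)$ is bounded, so is $\pi_n$, by Lemma~\ref{lem:cd}. Its cluster points
are zeros of $g$. Conversely, any zero $y$ of $g$ lies within $|g_n(y)|\to0$ of a
zero of $g_n$, so
\[
\limsup_n|x_n-\pi_n|_{\Psi_n}\le|x-y|_\Psi .
\]
Thus every cluster point of $\pi_n$ is a zero of $g$ nearest to $x$, and the
distances converge. The signs converge unless $g(x)=0$, and in that case the
distances tend to zero. This proves the claim for $s$.

If the nearest zero $\pi$ is unique, then $\pi_n\to\pi$. By the claim for $s$,
\[
s(g_n,\Psi_n,\pi_n+\Psi_n^{1/2}G^b)\to s(g,\Psi,\pi+\Psi^{1/2}G^b).
\]
The left side is at most $|G^b|$ in absolute value, because $g_n(\pi_n)=0$.
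Dominated convergence gives the claim for $t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:le}}\label{pf:le}
\begin{proof}
If $\lambda=\infty$, then $g_{\varrho,\lambda}(x)=v'x$ for a unit vector $v$. The
zero set is a hyperplane, so the nearest zero is unique,
$s=v'x/\sqrt{v'\Psi v}$, and the bootstrap mean is zero. This proves part 2, and
part 1 in this case.

If $\lambda<\infty$ and $|\varrho|<1$, apply Lemma~\ref{lem:cd} with
$u_\pm=G_\pm+\lambda e/a_\pm$. It gives uniqueness and
$s_{\varrho,\lambda}=g_{\varrho,\lambda}(G)$. Rotating either block of $u$
preserves $g_{\varrho,\lambda}$ and the law of $G^b$. So the bootstrap mean
depends only on the block lengths $a_\mp L$ of the nearest zero; call it $m(L)$.
The pair $(s_{\varrho,\lambda},L)$ has a density in the plane, being a rotation
of $(|u_+|,|u_-|)$. By Fubini's theorem, neither $s_{\varrho,\lambda}$ nor
$t_{\varrho,\lambda}=s_{\varrho,\lambda}-m(L)$ has an atom.

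If $\lambda<\infty$ and $\varrho=\pm1$, then
$g_{\varrho,\lambda}(x)=\pm(|\lambda e+x_\pm|-\lambda)$. This is a signed
distance to a cylinder, or to a subspace if $\lambda=0$, and the nearest zero is
unique when $\lambda e+x_\pm\ne0$. By symmetry the bootstrap mean is the same at
every zero. So $t_{\varrho,\lambda}$ is a constant shift of the atomless variable
$s_{\varrho,\lambda}=g_{\varrho,\lambda}(G)$.

Part 3 follows from part 1 and Lemma~\ref{lem:ct}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ld}}\label{pf:ld}
\begin{proof}
We change coordinates and apply Lemma~\ref{lem:ct}. Until we pass to the limit,
$a_\pm$ are evaluated at $\varrho_n$.

\medskip\noindent\textbf{Coordinates.}
Let $\ell^0_\pm$ be $\ell_\pm$ with $\SZ$ in place of $\hSZ$. By
\eqref{eq:polar}, the null and Assumption~\ref{ass:ivr}, the vectors
$\ell^0_\pm(\tau_n)$ have a common length $l_n>0$. Choose orthogonal matrices
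$O_\pm$ with $O_\pm\ell^0_\pm(\tau_n)=l_ne$. Define the matrix $\hat H$ by
\[
\sqrt n\,\hat H\tau\equiv\bigl(O_+\ell_+(\tau)/a_+,\ O_-\ell_-(\tau)/a_-\bigr),
\]
and define $H$ likewise from $\ell^0_\pm$. The variables
$\frac12\bigl((W_i-\beta_0V_i)/\sigma_0\pm V_i/\sigma_V\bigr)$ are uncorrelated
with variances $a_\pm^2$. Therefore
\begin{equation}\label{eq:white}
H(\Omega\otimes\SZ^{-1})H'=I .
\end{equation}
In particular $H$ and $H^{-1}$ are bounded, and
$\hat H=H(I_2\otimes\SZ^{-1/2}\hSZ^{1/2})=H+o_P(1)$.

Substitute $x=\sqrt n\,\hat H(\tau-\tau_n)$. Then
$|\ell_+(\tau)|-|\ell_-(\tau)|=\hat g(x)$, where $\hat g$ is the cone function
with parameters $\varrho_n$ and
\[
\hat p_\pm\equiv O_\pm\ell_\pm(\tau_n)
=l_n\,O_\pm\hSZ^{1/2}\SZ^{-1/2}O_\pm'e=l_n(e+o_P(1)).
\]
With $\hat x\equiv\sqrt n\,\hat H(\hat\tau-\tau_n)$ and
$\hat\Psi\equiv\hat H\hat\Sigma\hat H'$, the definitions and \eqref{eq:polar} give
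the identities
\[
\SLR=s(\hat g,\hat\Psi,\hat x),\qquad \SLR-\hat m=t(\hat g,\hat\Psi,\hat x).
\]

\medskip\noindent\textbf{Limits of the arguments.}
It suffices to treat subsequences on which $\Psi_n\equiv H\Sigma H'$ converges to
some $\Psi\succ0$. Then $\hat\Psi\convp\Psi$ and $\hat x\convd\Psi^{1/2}G$. If
$\lambda<\infty$, then $\Psi=I$ by \eqref{eq:white} and Lemma~\ref{lem:kf}.

The vector $q\equiv\sqrt n\,H\tau_n=(l_ne/a_+,\,l_ne/a_-)$ satisfies
\[
l_n=a_+a_-|q|,\qquad \lambda_n=a_+a_-|q|_{\Psi_n}.
\]
Hence $l_n\to\lambda$, whether $\lambda$ is finite or not.

Finally, $\hat g(0)=|\hat p_+|-|\hat p_-|\convp0$. This is immediate if
$\lambda<\infty$. If $\lambda=\infty$, it follows from Assumption~\ref{ass:gm},
because \eqref{eq:polar} and $2a_+a_-\sigma_0\sigma_V=\sqrt{\det\Omega}$ give
\begin{equation}\label{eq:offset}
\hat g(0)=\frac{n\,\gamma_n'\hSZ(\delta_n-\beta_0\gamma_n)}
{\sigma_0\sigma_V(|\hat p_+|+|\hat p_-|)}
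=\frac{|\tau_n|}{|H\tau_n|\sqrt{\det\Omega}}\;r_n\,(1+o_P(1)).
\end{equation}

\medskip\noindent\textbf{Passing to the limit.}
Random vectors that converge in distribution have copies that converge almost
surely (Skorokhod's theorem; \citealp[Theorem 6.7]{billingsley}). So we may assume
\[
\bigl(\hat x,\ \hat\Psi,\ \hat p_+/l_n,\ \hat p_-/l_n,\ \hat g(0)\bigr)
\to(\Psi^{1/2}G,\ \Psi,\ e,\ e,\ 0)\quad\text{almost surely.}
\]
Then $\hat g\to g_{\varrho,\lambda}$ pointwise, directly if $\lambda<\infty$ and
by \eqref{eq:norm} if $\lambda=\infty$. Lemmas \ref{lem:ct} and \ref{lem:le} give
$(\SLR,\SLR-\hat m)\convd(s_{\varrho,\lambda},t_{\varrho,\lambda})$, which implies
the main claim.

Part 1 follows by taking subsequences on which $\varrho_n$ converges. In part 2
we have $\lambda=a_+a_-\sqrt\xi$, and $\sqrt n\,\hat H\hat\tau$ converges to $u$
with blocks $u_\pm=G_\pm+a_\mp\sqrt\xi\,e$. The variables $S_\pm\equiv|u_\pm|^2$
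have the stated laws, $s_{\varrho,\lambda}=a_+\sqrt{S_+}-a_-\sqrt{S_-}$, and
$\hat S=|\sqrt n\,\hat H\hat\tau|_{\hat\Psi}^2\to S_++S_-$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ts}}\label{pf:ts}
\begin{proof}
Take a sequence along which the rejection probability tends to the $\limsup$ in
question. By compactness we may assume
$(\varrho_n,\lambda_n)\to(\varrho,\lambda)\in K$ and $\xi_n\to\xi\in[0,\infty]$.

\medskip\noindent\textbf{First step.}
There is a possibly random $\tilde\xi$ such that
\[
\tilde\xi/\xi_n\convp1\qquad\text{and}\qquad
\limsup_n\P[\tilde\xi\notin\hat\Xi]\le\alpha_1 .
\]
If $\xi<\infty$, take $\tilde\xi=\xi_n$. Assumption~\ref{ass:reg} gives
$\hat S\convd\chi^2_{2d}(\xi)$, so $F_{\xi_n}(\hat S)$ is asymptotically uniform
on $[0,1]$.

If $\xi=\infty$, the same assumption gives $\hat S/\xi_n\convp1$. Fix $w$ with
$\alpha_0<\Phi(w)<\alpha_0+1-\alpha_1$, where $\Phi$ is the standard normal
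distribution function, and take $\tilde\xi=(\hat S^{1/2}-w)^2$. For a unit vector
$v\in\R^{2d}$, \eqref{eq:norm} shows that as $r\to\infty$,
\[
F_{r^2}\bigl((r+w)^2\bigr)=\P\bigl[\,|rv+G|-r\le w\bigr]\to\Phi(w).
\]
Hence $F_{\tilde\xi}(\hat S)\convp\Phi(w)$ and $\P[\tilde\xi\in\hat\Xi]\to1$.

\medskip\noindent\textbf{Second step.}
By Assumption~\ref{ass:reg}, $\lambda(\hat\varrho,\tilde\xi)/\lambda_n\convp1$.
So $(\hat\varrho,\lambda(\hat\varrho,\tilde\xi))\convp(\varrho,\lambda)$ in $K$,
and $\P[|\hat\varrho|<1]\to1$. Fix $y$ with $\P[T_{\varrho,\lambda}>y]>\alpha_2$.
By part 3 of Lemma~\ref{lem:le}, this inequality persists at all
$(\varrho',\lambda')$ near $(\varrho,\lambda)$ with $|\varrho'|<1$ and
$\lambda'<\infty$. Therefore $\P[c(\hat\varrho,\tilde\xi)>y]\to1$, and the
rejection probability is at most
\[
\P[\tilde\xi\notin\hat\Xi]+\P[\hat T>y]+o(1)
\ \le\ \alpha_1+\P[T_{\varrho,\lambda}\ge y]+o(1),
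\]
by Proposition~\ref{prop:ld}. As $T_{\varrho,\lambda}$ has no atoms, we can choose
$y$ to bring the last probability arbitrarily close to $\alpha_2$.
\end{proof}

\noindent
When $\lambda=\infty$ the limit law does not involve $\varrho$. Along strong
sequences the proof therefore needs only
$\lambda(\hat\varrho,\xi_n)\convp\infty$, and $\hat\varrho$ need not be
consistent there.

\subsection{Proof of Lemma~\ref{lem:ge}}\label{pf:ge}
\begin{proof}
Here $Y_i=Z_{i2}+\beta_iZ_{i1}+U_i$. So $\SZ=I$, $\gamma_n=(1,0)'$,
$\delta_n=(0,1)'$ and $\beta=0$, while $W_i=\beta_iZ_{i1}+U_i$ and
$V_i=\beta_iZ_{i2}$. All variables are bounded, and the four entries of
$R_i\otimes Z_i$ are linearly independent. The assumptions of
Section~\ref{sec:setup} follow, Assumption~\ref{ass:ivw} vacuously.

We follow Appendix~\ref{pf:ld}. By \eqref{eq:offset} and the central limit
theorem, $\hat g(0)$ now converges jointly with $\hat x$ to a random limit $r$.
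The limit of $\hat g$ is then $r+g_{\varrho,\infty}$, which has the form $r+v'x$.
Lemma~\ref{lem:ct} and \eqref{eq:polar} give
\[
\SLR=\hat g(\hat x)/\sqrt{v'\Psi v}+o_P(1)
=\kappa\sqrt n\,\hat\gamma'\hSZ\hat\delta+o_P(1).
\]
The constant $\kappa$ is the same for the population Gram matrix ($j=0$) and the
sample Gram matrix ($j=1$). In the two cases,
\[
\sqrt n\,\hat\gamma'\hSZ\hat\delta
=n^{-1/2}\sum_i\bigl(Z_{i1}W_i+Z_{i2}V_i+jZ_{i1}Z_{i2}\bigr)+o_P(1).
\]
The summand equals $2\beta_i+Z_{i1}U_i+jZ_{i1}Z_{i2}$ and has variance $5+j$. For
$j=0$, Proposition~\ref{prop:ld} applies and shows that $\kappa^2=1/5$. For $j=1$
we conclude that $\SLR\convd N(0,6/5)$.
\end{proof}

\end{document}
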